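\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Projection complexity of spectral-norm optimization\\ over manifolds and closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many projections are needed to find
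an \(\varepsilon\)-stationary point on a closed set of \(m\times n\) matrices,
\(m\le n\), that is given by a projection oracle. The gradient is assumed
\(L\)-Lipschitz from the spectral norm to the nuclear norm, and stationarity is
measured in the nuclear norm. Let \(K=L\Delta/\varepsilon^2\ge1\), where
\(\Delta\) bounds the initial gap. If all projections use one Euclidean metric
fixed in advance, then \(\Omega(mK)\) are necessary, even on a smooth manifold
with a known convex quadratic objective. Linear minimization oracles and
tangent-space solves therefore cannot improve on projected gradient descent in
the worst case. If the metric of the projection may change, we give an algorithm
that uses \(O(\sqrt m\,K)\) projections and \(O(K)\) gradients on every closed
set. We also prove that \(\Omega(\sqrt m\,K/\log^2(mK))\) projections are then
necessary for methods that evaluate the objective at projected points. Both
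lower bounds allow randomization and take \(n\) polynomially large in \(mK\).
The first assumes that \(mK\) is large, and the second that \(\sqrt m\) and
\(K\) exceed a constant multiple of \(\log(mK)\).
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{eq:problem}
    \min_{x\in C} f(x),
\end{equation}
in which \(C\) is a nonempty closed subset of a Euclidean space \(\E\), the
function \(f\) is differentiable, and neither is assumed convex. Our main
example is \(\E=\R^{m\times n}\), \(m\le n\), with the spectral norm. This is
the geometry behind spectral gradient descent \cite{carlson} and Muon
\cite{jordan,pethick}.

Without constraints, the benefit of choosing a norm is easy to state. Suppose
that \(\nabla f\) is \(L\)-Lipschitz from the chosen norm to its dual and that
the initial gap is at most \(\Delta\). Steepest descent, which makes one call to
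a linear minimization oracle (LMO) per step, finds a gradient of dual norm at
most \(\varepsilon\) in \(O(K)\) steps, where
\[
    K:=L\Delta/\varepsilon^2 .
\]
The dimension does not appear. The corresponding bound for Euclidean gradient
descent in the spectral geometry is \(O(mK)\).

Recent work has sought the same benefit under constraints. One approach solves
an LMO in the tangent space of a particular manifold \cite{xie,li,solonko}.
Yang and Lai \cite{yanglai} proposed a general alternative, manifold
constrained steepest descent (MCSD), which follows an ambient LMO by a Euclidean
projection. Their bound contains the square of a norm-equivalence constant,
which equals \(m\) for the spectral norm \cite[Theorem~4.4]{yanglai}. On closed
sets they fall back to projected gradient descent (PGD), building on
\cite{olikier}, and obtain an asymptotic guarantee
\cite[Theorem~4.9]{yanglai}. Among the directions they leave open are adaptive
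geometries, the comparison of ambient with Riemannian preconditioning, and
complexity bounds on closed sets \cite[Section~7]{yanglai}.

Adaptive metrics are well understood in a different setting. An
\(\ell_\infty\) problem with \(m\) coordinates and affine constraints can be
solved to fixed accuracy with about \(\sqrt m\) reweighted least-squares
problems, and width reduction lowers this to about \(m^{1/3}\)
\cite{christiano,ene}. These methods average their solutions, which is not
possible on a nonconvex set. Oracle lower bounds are known for unconstrained
nonconvex problems \cite{carmon,arjevani} and for convex problems with proximal
oracles \cite{woodworth,adil,garber}. A projection onto a nonconvex set is a
different kind of oracle, since a single call solves a nonconvex problem
globally.

These observations lead to two questions. Can a better search direction remove
the factor \(m\) on general manifolds and closed sets? If not, can a better
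projection remove it?

\paragraph{Contributions}
We answer both questions in the model where \(C\) is accessed through
projections (Table~\ref{tab:main}). First, no choice of directions reduces the
factor \(m\). With any fixed projection metric, \(\Omega(mK)\) calls are
necessary on smooth manifolds, even when LMOs and all tangent-space computations
are free (Theorem~\ref{thm:fixed}). Second, adapting the metric of the
projection reduces the factor to \(\sqrt m\). We introduce \emph{adaptive-metric
projected descent} (AMPD, Algorithm~\ref{alg:ampd}), which uses
\(O(\sqrt m\,K)\) projections and \(O(K)\) gradients on every closed set,
without a curvature bound or a smooth region (Theorem~\ref{thm:upper}). To our
knowledge, the best previous projection bound in this generality is the
\(O(mK)\) of PGD. Third, the factor \(\sqrt m\) is optimal up to logarithms,
even for randomized algorithms that choose arbitrary metrics
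(Theorem~\ref{thm:adaptive}). The hard set in that result is a finite union of
convex bodies. All bounds count oracle calls; a projection in an adapted metric
can cost more arithmetic than a Frobenius projection.

\begin{table}[ht]
\centering
\caption{Projections needed for \(\varepsilon\)-stationarity on closed subsets
of \(\R^{m\times n}\) in the spectral geometry. The lower bounds hold in the
model of Section~\ref{sec:oracle}, with \(n\) polynomial in \(mK\) and under the
size conditions in the cited theorems.}
\label{tab:main}
\begin{tabular}{@{}lll@{}}
\toprule
Projection metric & Upper bound & Lower bound\\
\midrule
Fixed & \(O(mK)\), Proposition~\ref{prop:pgd}
      & \(\Omega(mK)\), Theorem~\ref{thm:fixed}\\
Adaptive & \(O(\sqrt m\,K)\), Theorem~\ref{thm:upper}
      & \(\Omega(\sqrt m\,K/\log^2(mK))\), Theorem~\ref{thm:adaptive}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

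This section specifies the norms, the stationarity measure, and the oracle
model.

\paragraph{Notation}
We write \(\|\cdot\|\) for the chosen norm on \(\E\) and \(\|\cdot\|_*\) for its
dual. The spectral and Frobenius norms are \(\|\cdot\|_{2\to2}\) and
\(\|\cdot\|_F\). A \emph{metric} is a self-adjoint positive-definite operator
\(\B\) on \(\E\), and \(\|x\|_\B:=\ip{x}{\B x}^{1/2}\). The entrywise positive
part of \(a\) is \(a_+\). Constants in \(O(\cdot)\) and \(\Omega(\cdot)\) are
absolute.

\subsection{Norms of bounded width}

\begin{definition}[Width]
A norm on \(\E\) has \emph{width} at most \(m\) if there is an injective linear
map \(\mathcal A:\E\to\R^{m\times n}\), with \(n\ge m\), such that
\(\|x\|=\|\mathcal Ax\|_{2\to2}\) for all \(x\).
\end{definition}

The spectral norm on \(\R^{m\times n}\) has width at most \(m\), and every
Euclidean norm has width one. A block-diagonal embedding shows that the width of
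a maximum of norms is at most the sum of their widths. This covers the largest
entry, the largest row or column norm, and the largest spectral norm among the
layers of a network.

\subsection{Variational analysis}

Let \(T_C(x)\) be the Bouligand tangent cone of \(C\) at \(x\), and let its
polar \(\widehat N_C(x)\) be the regular normal cone
\cite[Chapter~6]{rockafellar}. If a differentiable function \(\phi\) attains its
minimum over \(C\) at \(x\), then \(-\nabla\phi(x)\in\widehat N_C(x)\). We
measure stationarity by
\[
    \mu(x):=\min\{\|\nabla f(x)+w\|_*:w\in\widehat N_C(x)\},
\]
and call \(x\in C\) \emph{\(\varepsilon\)-stationary} if
\(\mu(x)\le\varepsilon\). The case \(\mu(x)=0\) is Bouligand stationarity. By
polarity,
\begin{equation}\label{eq:slope}
    \mu(x)\ge-\ip{\nabla f(x)}{v}/\|v\|
    \qquad\text{for all } v\in T_C(x)\setminus\{0\}.
\end{equation}
On a manifold, \(\mu(x)\) is at most the dual norm of the Riemannian gradient.
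Our lower bounds therefore apply also to that measure, which is the one used in
\cite{yanglai}.

\begin{assumption}[Problem class]\label{ass}
The set \(C\) is closed, \(x_0\in C\), \(f(x_0)-\inf_Cf\le\Delta\), and
\(\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|\) for all \(x,y\in\E\).
\end{assumption}

We assume \(K\ge1\) throughout. Assumption~\ref{ass} gives
\begin{equation}\label{eq:descent}
    f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2 .
\end{equation}

\subsection{Projection oracles}\label{sec:oracle}

An algorithm is given the norm, the numbers \(L,\Delta,\varepsilon\), and
\(x_0,f(x_0),\nabla f(x_0)\). In each \emph{call}, it submits a metric \(\B\)
and a point \(q\in\E\). It receives the set
\[
    P_C^\B(q):=\argmin_{x\in C}\|x-q\|_\B ,
\]
together with \(f\) and \(\nabla f\) on that set. The pair \((\B,q)\) may be any
measurable function of earlier answers and a random seed. There is no bound on
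\(q\) or on the condition number of \(\B\). All other computation, including
ambient LMOs, is free. The algorithm \emph{succeeds} if it outputs an
\(\varepsilon\)-stationary point of \(C\). Our upper bounds use only one,
arbitrary, element of each projection.

\section{Algorithms}\label{sec:alg}

Fix a norm of width at most \(m\), with its map \(\mathcal A\). The Euclidean
norm \(\|\mathcal Ad\|_F/\sqrt m\) never exceeds \(\|d\|\), but a step of length
\(\alpha\) in it can have \(\|d\|=\alpha\sqrt m\). If \(\sqrt m\) such steps
point in the same direction, the total displacement has norm \(\alpha m\). We
construct a metric that becomes heavier in the directions where displacement has
accumulated. It keeps the total at \(O(\alpha\sqrt m)\).

\subsection{The adaptive metric}

For \(z\in\E\), let \(\sigma_1,\dots,\sigma_m\) be the singular values of
\(\mathcal Az\), and put
\[
    \hat z:=\begin{pmatrix}0&\mathcal Az\\(\mathcal Az)^\top&0\end{pmatrix}.
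\]
The eigenvalues of \(\hat z\) are \(\pm\sigma_i\) and \(n-m\) further zeros.
Given \(\alpha>0\), define
\begin{equation}\label{eq:potential}
    \Psi(z):=\min_{u>\|z\|}
    \Bigl\{u+\alpha^2\sum_{i=1}^m
    \Bigl(\frac1{u-\sigma_i}+\frac1{u+\sigma_i}\Bigr)\Bigr\}.
\end{equation}
The expression in braces is strictly convex in \(u\) and tends to infinity at
both ends of its domain. Its minimizer \(u_z\) satisfies
\begin{equation}\label{eq:normalization}
    \alpha^2\sum_{i=1}^m
    \bigl((u_z-\sigma_i)^{-2}+(u_z+\sigma_i)^{-2}\bigr)=1 .
\end{equation}
Set
\[
    R_z:=(u_zI-\hat z)^{-1},\qquad |d|_z:=\alpha\|R_z\hat d\|_F .
\]
This is a Euclidean norm, so \(|d|_z^2=\ip{d}{W_zd}\) for a metric \(W_z\).
Computing it takes one singular value decomposition and one scalar root.

The function \(\Psi\) is a rectangular version of the \(\ell_{1/2}\)-regularized
potential of Allen-Zhu, Liao, and Orecchia \cite{alo}, which builds on
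\cite{audibert,bss}. We use it here to choose projection metrics.

\subsection{Adaptive-metric projected descent}

On a nonconvex set, minimizing a linear model plus a quadratic penalty can
produce a very long step. To prevent this, each projection in
Algorithm~\ref{alg:ampd} aims at a prescribed linear decrease \(a\). The model
is of Gauss--Newton type, as in \cite{orvieto}. Each gradient is reused for
several projections, as in gradient sliding \cite{lan}.

\begin{algorithm}[ht]
\caption{Adaptive-metric projected descent (AMPD)}\label{alg:ampd}
\begin{algorithmic}[1]
\REQUIRE \(x_0\in C\), a norm of width at most \(m\), and \(L,\varepsilon>0\).
\STATE Set \(\tau=\lceil\sqrt m\,\rceil\),
\(\alpha=\varepsilon/(600L\tau)\), and \(a=\varepsilon\alpha/12\).
\FOR{\(t=0,1,2,\ldots\)}
    \STATE Set \(g=\nabla f(x_t)\) and \(y_0=x_t\).
    \FOR{\(k=0,\ldots,\tau-1\)}
        \STATE With \(z=y_k-x_t\), choose
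        \begin{equation}\label{eq:step}
            y_{k+1}\in\argmin_{y\in C}\,
            \bigl(a+\ip{g}{y-y_k}\bigr)^2+(\varepsilon/6)^2|y-y_k|_z^2 .
        \end{equation}
        \IF{\(\ip{g}{y_{k+1}-y_k}>-a/2\)}
            \STATE \textbf{return} \(y_{k+1}\).
        \ENDIF
    \ENDFOR
    \STATE Set \(x_{t+1}=y_\tau\).
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step \eqref{eq:step} is one oracle call, with
\(\B=\ip{g}{\cdot}\,g+(\varepsilon/6)^2W_z\) and \(q=y_k-a\B^{-1}g\).

\section{Convergence analysis}\label{sec:convergence}

This section proves the two upper bounds in Table~\ref{tab:main}.

\subsection{AMPD on closed sets}

The adaptive norm is dominated by the chosen norm. Nevertheless, it controls
how much a short step can increase \(\Psi\).

\begin{lemma}[Properties of the adaptive metric]\label{lem:metric}
For all \(z,d\in\E\):
\begin{enumerate}
\item[\textup{(i)}] \(\|z\|\le\Psi(z)\) and \(\Psi(0)\le3\alpha\sqrt m\);
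\item[\textup{(ii)}] \(|d|_z\le\sqrt2\,\|d\|\) and
    \(\|W_zd\|_*\le\sqrt2\,|d|_z\);
\item[\textup{(iii)}] if \(|d|_z\le\alpha/2\), then
    \(\Psi(z+d)\le\Psi(z)+3|d|_z\).
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(u=u_z\) and \(R=R_z\).

\emph{Part \textup{(i)}.} We have \(\Psi(z)\ge u>\|z\|\) and
\(\Psi(0)=2\alpha\sqrt{2m}\).

\emph{Part \textup{(ii)}.} Since
\((u-\sigma_i)^{-2}+(u+\sigma_i)^{-2}\ge2u^{-2}\), equation
\eqref{eq:normalization} gives \(2m\alpha^2/u^2\le1\). The eigenvalues of
\(\alpha^2R^2\) are the \(2m\) terms in \eqref{eq:normalization} and copies of
\(\alpha^2/u^2\). Any \(2m\) of them thus sum to at most \(2\). The orthogonal
projector \(\Pi\) onto the range of \(\hat d\) has rank at most \(2m\), so
\begin{equation}\label{eq:rank}
    \alpha\|R\Pi\|_F\le\sqrt2 .
\end{equation}
Hence \(|d|_z=\alpha\|R\Pi\hat d\|_F\le\sqrt2\|d\|\). For any \(v\), it follows
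that \(\ip{W_zd}{v}\le|d|_z|v|_z\le\sqrt2\,|d|_z\|v\|\).

\emph{Part \textup{(iii)}.} The hypothesis says that \(\|R\hat d\|_F\le1/2\).
The symmetric matrix \(R^{1/2}\hat dR^{1/2}\) is similar to \(R\hat d\), so its
eigenvalues lie in \([-1/2,1/2]\). Therefore \(uI-\hat z-\hat d\succ0\), that
is, \(u>\|z+d\|\). The sum in \eqref{eq:potential} equals
\(\tr(uI-\hat z)^{-1}-(n-m)/u\). Using the same \(u\) at \(z+d\), we obtain
\[
    \Psi(z+d)-\Psi(z)
    \le\alpha^2\tr\bigl((uI-\hat z-\hat d)^{-1}-R\bigr)
    =\alpha^2\sum_{j\ge1}\tr\bigl((R\hat d)^j\,\Pi R\bigr).
\]
By Cauchy--Schwarz and \eqref{eq:rank}, this is at most
\(\sqrt2\,\alpha\sum_{j\ge1}\|R\hat d\|_F^j\le2\sqrt2\,|d|_z\).
\end{proof}

\begin{theorem}[Complexity of AMPD]\label{thm:upper}
Let Assumption~\ref{ass} hold for a norm of width at most \(m\). Then
Algorithm~\ref{alg:ampd} returns an \(\varepsilon\)-stationary point within
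\(28800K+1\) outer iterations. In particular, it uses \(O(K)\) gradients and
\(O(\sqrt m\,K)\) projections.
\end{theorem}

\begin{proof}
\emph{Step 1: Displacement.} Put \(d=y_{k+1}-y_k\). Comparison with the feasible
point \(y=y_k\) in \eqref{eq:step} gives
\((a+\ip gd)^2+(\varepsilon/6)^2|d|_z^2\le a^2\). Thus \(\ip gd\le0\) and
\(|d|_z\le6a/\varepsilon=\alpha/2\). By Lemma~\ref{lem:metric}(i) and (iii),
every inner iterate satisfies
\begin{equation}\label{eq:displacement}
    \|y_k-x_t\|\le3\alpha\sqrt m+\tfrac32\alpha k\le5\alpha\tau
    =\frac{\varepsilon}{120L}.
\end{equation}

\emph{Step 2: Decrease.} In a completed outer iteration, each of the \(\tau\)
steps has \(\ip gd\le-a/2\). Then \eqref{eq:descent} and
\eqref{eq:displacement} yield
\[
    f(x_{t+1})-f(x_t)\le-\frac{\tau a}2
    +\frac L2\Bigl(\frac{\varepsilon}{120L}\Bigr)^2
    =-\frac{\varepsilon^2}{28800L}.
\]
At most \(28800K\) outer iterations can therefore be completed.

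\emph{Step 3: Stationarity.} At termination, \(\theta:=a+\ip gd>a/2\). The
optimality condition for \eqref{eq:step}, divided by \(2\theta\), reads
\[
    -g-\frac{\varepsilon^2}{36\theta}W_zd\in\widehat N_C(y_{k+1}).
\]
Lemma~\ref{lem:metric}(ii) and \eqref{eq:displacement} now give
\[
    \mu(y_{k+1})\le L\|y_{k+1}-x_t\|
    +\frac{\varepsilon^2}{18a}\cdot\frac{\sqrt2\,\alpha}2
    \le\frac{\varepsilon}{120}+\frac{\sqrt2}3\varepsilon<\varepsilon .\qedhere
\]
\end{proof}

The gradient count is optimal in high dimension, already for \(m=1\) without
constraints \cite{carmon}. The proof does not need a global solution of
\eqref{eq:step}. Any Bouligand stationary point of that subproblem with value at
most \(a^2\) suffices.

\begin{remark}[Bouligand stationary limits]
Since \(\mu\) need not be lower semicontinuous, a statement about limits needs
one more test. When AMPD returns \(x\), let \(x^+\) minimize
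\(\ip{\nabla f(x)}{y-x}+L\|\mathcal A(y-x)\|_F^2\) over \(y\in C\). Restart at
\(x^+\) if \(f(x^+)\le f(x)-\varepsilon^2/L\), and output \(x\) otherwise. By
Step~1, an unfinished outer iteration raises \(f\) by at most
\(\varepsilon^2/(28800L)\), so the orders of both counts are unchanged. By
\eqref{eq:descent}, the output satisfies
\[
    \ip{\nabla f(x)}{y-x}+L\|\mathcal A(y-x)\|_F^2\ge-\varepsilon^2/L
    \qquad(y\in C).
\]
Any accumulation point of the outputs as \(\varepsilon\downarrow0\) satisfies
this inequality with right-hand side zero. It minimizes its own model and is
therefore Bouligand stationary.
\end{remark}

\subsection{PGD on closed sets}

For comparison, we record what the standard analysis of PGD gives in the
spectral geometry.

\begin{proposition}[Complexity of PGD]\label{prop:pgd}
Let Assumption~\ref{ass} hold for the spectral norm on \(\R^{m\times n}\). Then
PGD with Frobenius projections and step size \(1/(2L)\) finds an
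\(\varepsilon\)-stationary point within \(18mK+1\) steps.
\end{proposition}

\begin{proof}
A step \(d=x^+-x\) minimizes \(\ip{\nabla f(x)}d+L\|d\|_F^2\) over \(C-x\).
Hence \(f(x^+)\le f(x)-\frac L2\|d\|_F^2\) and
\(-\nabla f(x)-2Ld\in\widehat N_C(x^+)\). The latter gives
\(\mu(x^+)\le L\|d\|+2L\|d\|_*\le3L\sqrt m\|d\|_F\). Stop when this bound is at
most \(\varepsilon\). Every earlier step decreases \(f\) by more than
\(\varepsilon^2/(18mL)\).
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section \(\E=\R^{m\times n}\) and \(\|\cdot\|\) is the spectral norm.
Both constructions hide a long descent path in \(C\). They also place decoy
points in \(C\), so that a projection aimed far along the path lands on a decoy.

We use three standard reductions; compare \cite{woodworth,carmon}. First,
replacing \((C,f)\) by \((sC,s'f(\cdot/s))\) allows \(L\) and \(\varepsilon\) to
be prescribed and leaves \(K\) unchanged. It is thus enough to build instances
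with parameters satisfying \(L_0\Delta_0/\varepsilon_0^2\le K\). Second, we add
an initial call at \(x_0\) and a final call at the output. It then suffices to
show that no returned point is \(\varepsilon_0\)-stationary. Third, we draw the
instance at random and analyze a \emph{simulated run}, in which call \(j\) is
answered using only the first \(j\) stages of the instance. If each simulated
answer equals the true answer to the same call, then the two runs coincide by
induction. Averaging yields a single hard instance.

\subsection{A fixed metric on smooth manifolds}

\begin{theorem}[Lower bound for a fixed metric]\label{thm:fixed}
There are absolute constants \(c,c'>0\) with the following property. Suppose
that \(mK\ge c'\) and \(n\ge c'm(mK)^3\), and fix a metric \(\B\) on
\(\R^{m\times n}\). For every randomized algorithm that makes at most \(cmK\)
calls, all with metric \(\B\), there is an instance satisfying
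Assumption~\ref{ass} on which it succeeds with probability at most \(1/2\).

The set \(C\) is a closed connected \(C^\infty\) embedded manifold, and \(f\) is
a convex quadratic. The conclusion holds even if \(f\) is known and each answer
includes the germ of \(C\) at the returned points.
\end{theorem}

The germ determines the tangent space. Exact tangent-space LMOs and Riemannian
preconditioning are therefore free in this theorem. We first find coordinates in
which \(\B\) misrepresents the spectral norm by a factor \(\sqrt m\).

\begin{lemma}[Coordinates for a fixed metric]\label{lem:coordinates}
Let \(n\ge2m(d+1)+4\). After multiplying \(\B\) by a positive scalar, there are
a subspace \(\mathcal Z\) of dimension \(d+1\) and \(\B\)-orthonormal matrices
\(Y_1,Y_2\), both \(\B\)-orthogonal to \(\mathcal Z\), such that
\[
    \|Z\|\le\|Z\|_\B/\sqrt m\quad(Z\in\mathcal Z),\qquad
    \|\B Y_1\|_*\le1,\qquad\|\B Y_2\|_*\le1 .
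\]
\end{lemma}

\begin{proof}
Call \(e_iq^\top\), with \(\|q\|_2=1\), a \emph{row matrix}. Let \(H_1\)
maximize \(\|\cdot\|_{\B^{-1}}\) among row matrices, and let \(H_2\) maximize it
among those orthogonal to \(\B^{-1}H_1\). Scale \(\B\) so that
\(\|H_2\|_{\B^{-1}}=1\), and put \(Y_k=\B^{-1}H_k/\|H_k\|_{\B^{-1}}\). These are
\(\B\)-orthonormal, and \(\|\B Y_k\|_*\le1\). Every row matrix \(H\) orthogonal
to \(\B^{-1}H_1\) satisfies
\(1=\|H\|_F^2\le\|H\|_\B\|H\|_{\B^{-1}}\le\|H\|_\B\).

Choose orthonormal vectors \(q_{k,i}\), for \(0\le k\le d\) and \(1\le i\le m\),
one at a time. Require that the matrices \(e_iq_{k,i}^\top\) be mutually
\(\B\)-orthogonal and orthogonal to \(H_1\), \(H_2\), and \(\B^{-1}H_1\). Each
choice is subject to fewer than \(n\) linear equations. For
\(Z=\sum_{k,i}a_ke_iq_{k,i}^\top\), we have \(\|Z\|=\|a\|_2\) and
\(\|Z\|_\B^2\ge m\|a\|_2^2\). These matrices form \(\mathcal Z\).
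\end{proof}

We use the chain functions of Carmon, Duchi, Hinder, and Sidford \cite{carmon}.
The numerical Lipschitz constant is from \cite[Lemma~2]{arjevani}.

\begin{lemma}[Chain functions \cite{carmon,arjevani}]\label{lem:chain}
There are \(C^\infty\) functions \(F_k:\R^k\to\R\), \(k\ge1\), such that:
\begin{enumerate}
\item[\textup{(i)}] \(F_k(0)-\inf F_k\le12k\), \(\|\nabla F_k\|_\infty\le23\),
    and \(\|\nabla^2F_k\|_{2\to2}\le152\);
\item[\textup{(ii)}] if \(k\le T\) and \(|x_i|<1/2\) for all \(i\ge k\), then
    \(F_T(x)=F_k(x_1,\dots,x_k)\);
\item[\textup{(iii)}] if \(|x_T|<1\), then some \(j\) has \(|x_j|<1\) and
    \(|\partial_jF_T(x)|>1\).
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Step 1: The instance.} Let \(T=\lfloor mK/172800\rfloor\), and let \(d\)
be a large constant multiple of \(T^3\). Draw a uniformly random orthonormal
frame \(u_1,\dots,u_T\) in \(\R^d\), and put \(U_k=[u_1\cdots u_k]\). Following
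\cite{carmon}, set \(r=230\sqrt T\), \(s(z)=(1+\|z\|_2^2/r^2)^{1/2}\),
\(\rho(z)=z/s(z)\), and
\[
    h_k(z):=F_k(U_k^\top\rho(z))+\|z\|_2^2/10 .
\]
Here \(\|\rho\|_2\le r\) and \(D\rho=(I-\rho\rho^\top/r^2)/s\), and the second
derivative of \(\rho\) has norm at most \(6/r\). Thus
\(\|\nabla^2h_k\|_{2\to2}\le153\), and
\begin{equation}\label{eq:gradh}
    \nabla h_k(z)=s^{-1}U_k\nabla F_k+\kappa z,
    \qquad
    \kappa:=\frac15-\frac{\ip{\rho}{U_k\nabla F_k}}{r^2s^2},
    \qquad|\kappa|\le\frac3{10}.
\end{equation}

Let \((t,z)\in\R\times\R^d\) be \(\B\)-orthonormal coordinates along the space
\(\mathcal Z\) of Lemma~\ref{lem:coordinates}, and let
\(y_i=\ip{\B Y_i}{\cdot}\). Inside the span of \(\mathcal Z,Y_1,Y_2\), define
the graphs
\[
    C_k:=\{(t,z,y):t=h_k(z)+200(y_1^2-y_2^2)\}.
\]
Take \(C=C_T\), \(x_0=(h_T(0),0,0)\), and \(f=t+400\|y\|_2^2\). Neither \(x_0\)
nor \(f\) depends on the frame. Since \(f\ge h_T(z)\) on \(C\),
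Assumption~\ref{ass} holds with \(L_0=1600\) and \(\Delta_0=12T\). With
\(\varepsilon_0=\sqrt m/3\), we have \(L_0\Delta_0/\varepsilon_0^2\le K\).

\emph{Step 2: The multiplier of a projection is bounded.} Only the component of
a query in the above span matters. Write it as \((\bar t,q,\bar y)\). As for
projection onto a quadric \cite{more}, consider the Lagrangian
\[
    \Lambda_{k,\lambda}:=\tfrac12\|(t,z,y)-(\bar t,q,\bar y)\|_2^2
    +\lambda\bigl(h_k(z)+200(y_1^2-y_2^2)-t\bigr),
    \qquad|\lambda|\le1/400 .
\]
It is convex, separates in \(t,z,y\), and is strongly convex in \((t,z)\). We
claim that, for some such \(\lambda\), it has a minimizer on \(C_k\).

Suppose first that \(\bar y_1\bar y_2\ne0\). For \(|\lambda|<1/400\), the
minimizer is continuous in \(\lambda\), has bounded \((t,z)\), and has
\(y_1=\bar y_1/(1+400\lambda)\) and \(y_2=\bar y_2/(1-400\lambda)\). Its
constraint value tends to \(+\infty\) at one end of the interval and to
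\(-\infty\) at the other, so it vanishes somewhere. A minimizer lying on \(C_k\)
is a projection of the query, so such minimizers stay bounded for bounded
queries. The claim for general \(\bar y\) follows by taking a limit.

For this \(\lambda\), the projections onto \(C_k\) are exactly the minimizers of
\(\Lambda_{k,\lambda}\) that lie on \(C_k\). They share one component \(z\). If
\(h_T=h_k\) near that \(z\), then convexity shows that \(\Lambda_{T,\lambda}\)
has the same minimizers. In that case \(C\) and \(C_k\) have the same
projections, and the same germs at them.

\emph{Step 3: One stage per call.} By \eqref{eq:gradh}, the component \(z\)
satisfies \((1+\lambda\kappa)z=q-\lambda s^{-1}U_k\nabla F_k\). Hence
\[
    \rho(z)=\theta q+U_k\beta,\qquad
    \|\beta\|_\infty\le46/400<1/8,\qquad\|\theta q\|_2\le2r,
\]
for a scalar \(\theta\) and a vector \(\beta\). Consequently,
\begin{equation}\label{eq:overlap}
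    |\ip{u_i}q|\le\frac{\|q\|_2}{8r}\ \ (i\ge k)
    \qquad\Longrightarrow\qquad
    |\ip{u_i}{\rho(z)}|<\frac12\ \ (i\ge k).
\end{equation}
By Lemma~\ref{lem:chain}(ii), the conclusion implies that \(h_T=h_k\) near
\(z\).

In the simulated run, answer call \(k\) using \(C_k\). The query in call \(k\)
then depends only on the seed and \(u_1,\dots,u_{k-1}\). Given these, each
\(u_i\) with \(i\ge k\) is uniform on the unit sphere of a space of dimension at
least \(d-T\). By Chebyshev's inequality, the hypothesis of \eqref{eq:overlap}
holds in all of the first \(T\) calls except with probability
\(64r^2T^2/(d-T)\le1/2\). On this event the true and simulated runs agree, and
every returned point has \(|\ip{u_T}{\rho(z)}|<1/2\).

\emph{Step 4: No returned point is stationary.} At such a point,
\(\gamma:=\|\nabla h_T(z)\|_2\ge1/2\), by the following argument from
\cite{carmon}. If \(\|z\|_2\ge r/2\), then \(s\ge\sqrt5/2\) and
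\[
    \gamma\ge\|z\|_2/5-23\sqrt T/s\ge23\sqrt T(1-2/\sqrt5)>1/2 .
\]
Otherwise \(s\le\sqrt5/2\). Take \(j\) from Lemma~\ref{lem:chain}(iii), so that
\(|\ip{u_j}z|<s\). Then \eqref{eq:gradh} gives
\(\gamma\ge|\ip{u_j}{\nabla h_T(z)}|\ge1/s-3s/10>1/2\).

The vector \(v=(-\gamma,-\nabla h_T(z)/\gamma,0)\) is tangent to \(C\) and lies
in \(\mathcal Z\). It satisfies \(\ip{\nabla f}v=-\gamma\) and
\(\|v\|\le\sqrt{(1+\gamma^2)/m}\). By \eqref{eq:slope},
\(\mu\ge\sqrt{m/5}>\varepsilon_0\). Thus \(T-2\) calls succeed with probability
at most \(1/2\).
\end{proof}

\begin{remark}[Ambient preconditioning]
The proof uses the norm only through Lemma~\ref{lem:coordinates}. Consider
instead an ellipsoidal norm \(\|\cdot\|_{\mathcal H}\), where \(\mathcal H\) has
eigenvalue \(1\) twice and eigenvalue \(1/\omega\) with large multiplicity,
\(\omega\gg1\). For ordinary Euclidean projections, the conclusion of that lemma
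holds with \(m\) replaced by \(\omega\). Hence \(\Omega(\omega K)\) of them are
necessary, however \(\mathcal H^{-1}\) is used to form directions. In contrast,
this norm has width one, so Theorem~\ref{thm:upper} needs only \(O(K)\)
projections in adapted metrics.
\end{remark}

\subsection{Adaptive metrics on closed sets}

An adaptive metric can defeat the preceding instance by placing a large weight
on \(y_1\) and \(y_2\). We now use a new random rank-one decoy at every stage.

\begin{theorem}[Lower bound for adaptive metrics]\label{thm:adaptive}
There are absolute constants \(c,c'>0\) with the following property. Suppose
that \(m\ge2\) and \(\min\{\sqrt m,K\}\ge c'\log(mK)\), and let
\(n=\lceil mK\rceil^{100}\). For every randomized algorithm that makes at most
\[
    \frac{c\sqrt m\,K}{\log^2(mK)}
\]
calls, with arbitrary metrics, there is an instance in \(\R^{m\times n}\)
satisfying Assumption~\ref{ass} on which it succeeds with probability at most
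\(1/2\). The set \(C\) is a connected finite union of compact convex sets.
\end{theorem}

We have not optimized the exponent in \(n\).

\paragraph{Random directions}
For a small absolute constant \(c_0>0\), put
\[
    \nu=\lfloor c_0\sqrt m/\log n\rfloor,\qquad
    J=\lfloor c_0K/\log n\rfloor,\qquad T=\nu J,\qquad
    \sigma=\frac1{\nu\sqrt n}.
\]
Taking \(c'\) large ensures that \(\nu,J\ge2\) and that \(n\) exceeds any
required constant. Note that \(T\le n^{0.01}\). The \(T\) stages form \(J\)
blocks, and stage \(j\) lies in block \(b(j):=\lceil j/\nu\rceil\). Draw
independently:
\begin{itemize}
\item matrices \(G_1,\dots,G_T\) with independent \(\mathcal N(0,\sigma^2)\)
    entries;
\item matrices \(S_j=p_jq_j^\top\), \(1\le j\le T\), with \(p_j\) uniform on
    \(\{\pm m^{-1/2}\}^m\) and \(q_j\) uniform on \(\{\pm n^{-1/2}\}^n\);
\item matrices \(D_k=e_1v_k^\top\), \(0\le k\le J+1\), with \(v_k\) uniform on
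    \(\{\pm n^{-1/2}\}^n\).
\end{itemize}
The path moves along the \(G_j\) and the decoys along the \(S_j\). The point of
this choice is that \(G_j\) has spectral norm only \(O(1/\nu)\), yet has larger
variance than \(S_j\) in every fixed direction.

\paragraph{The feasible set}
Let \(\Sigma_j=G_1+\dots+G_j\), with \(\Sigma_0=0\). The vertices of the path
are
\[
    V_j:=\Sigma_j+\sum_{k=1}^{J+1}\min\{2,(j/\nu-k+2)_+\}\,D_k,
    \qquad0\le j\le T .
\]
With \(b=b(j)\), we have \(V_j-V_{j-1}=G_j+(D_b+D_{b+1})/\nu\). On the segment
between these two vertices, the coefficient of \(D_b\) lies in \([1,2]\). For
each block, define the box
\[
    \Xi_b:=\Bigl\{\xi_0D_0+2\sum_{k=1}^{b-1}D_k+\xi_bD_b+\xi_{b+1}D_{b+1}:
    \ \xi_0\in[0,1],\ \xi_b,\xi_{b+1}\in[0,2]\Bigr\}.
\]
Let \(\mathbb B\) be the Frobenius unit ball, \(\delta=n^{-1/3}\),
\(r_j=(T+1-j)\delta\), and \(A_j=V_{j-1}+D_0+S_j\). Stage \(j\) consists of
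three convex sets:
\[
\begin{aligned}
    &\text{the \emph{edge}}&&
    \conv\bigl((V_{j-1}+r_{j-1}\mathbb B)\cup(V_j+r_j\mathbb B)\bigr),\\
    &\text{the \emph{stalk}}&&
    \conv\{V_{j-1},A_j\}+r_{j-1}\mathbb B,\\
    &\text{the \emph{decoy}}&&
    \conv\bigl(\{A_j\}\cup(\Sigma_{j-1}+2S_j+\Xi_{b(j)})\bigr)+r_{j-1}\mathbb B .
\end{aligned}
\]
Each is a union of Frobenius balls. Their centers are combinations of the random
matrices with coefficients in \([0,2]\). Let \(C_j\) be the union of the first
\(j\) stages. Take \(C=C_T\) and \(x_0=V_0=D_1\).

\paragraph{The objective}
Let \(\psi(0)=0\), \(\psi'(t)=\min\{1,(4t-1)_+\}\), and \(p=\log n\). Define
\[
    f(X):=\ip{D_0}X-\sum_{k=1}^{J+1}\psi(\ip{D_k}X)
    +10\,\Bigl\|\bigl((\ip{S_i}X-\tfrac14)_+\bigr)_{i=1}^T\Bigr\|_p^2 .
\]
Let \(f_j\) be the same expression restricted to \(k\le b(j)+1\) and
\(i\le j\).

\begin{lemma}[Descent directions]\label{lem:directions}
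With probability at least \(0.9\), the following hold.
\begin{enumerate}
\item[\textup{(i)}] Assumption~\ref{ass} holds with \(L_0=O(\log n)\) and
    \(\Delta_0=O(J)\).
\item[\textup{(ii)}] For each \(j\), \(f=f_j\) on a neighborhood of \(C_j\).
\item[\textup{(iii)}] Every \(X\in C_{T-1}\) has \(\mu(X)>1/10\).
\end{enumerate}
\end{lemma}

\begin{proof}
By standard sub-Gaussian and Gaussian-matrix bounds \cite{vershynin}, two facts
hold with probability at least \(0.9\). Each \(\|G_j\|\le3/\nu\), and each
\(S_j\) or \(D_k\) has inner product at most \(n^{-0.4}\) in absolute value with
every other drawn matrix. Work on this event. For \(X\in C\), the numbers
\(\ip{S_j}X\) and \(\ip{D_k}X\) then differ by \(O(T\delta)\) from the
corresponding coefficients of the center of a ball containing \(X\). All errors
below are \(O(T^2\delta)\), and hence at most \(\eta:=n^{-1/4}\le1/(100\nu)\).

\emph{Part \textup{(i)}.} The \(v_k\) are nearly orthonormal, so
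\(\sum_k\ip{D_k}H^2\le2\|H\|^2\). Since \(\psi'\) is \(4\)-Lipschitz, the middle
term of \(f\) has an \(8\)-Lipschitz gradient. The function
\(\|a_+\|_p^2=\min_{a'\ge a}\|a'\|_p^2\) is convex and satisfies
\(\|(a+h)_+\|_p^2\le\|a_++h\|_p^2\). It thus inherits from \(\|\cdot\|_p^2\) a
\(2(p-1)\)-Lipschitz gradient with respect to \(\|\cdot\|_p\). Moreover,
\(\|(\ip{S_i}H)_i\|_p\le T^{1/p}\|H\|\le2\|H\|\). This gives \(L_0=O(p)\).
Finally, \(f(x_0)\le1\) and \(f\ge-1-3(J+1)\) on \(C\).

\emph{Part \textup{(ii)}.} On \(C_j\), every omitted inner product is at most
\(\eta<1/4\), so the omitted terms vanish nearby.

\emph{Part \textup{(iii)}.} At a point \(X\) of stage \(j\), only the \(j\)th
entry of the penalty can be positive. Therefore
\[
    \nabla f(X)=D_0-\sum_{k=1}^{J+1}\psi'(\ip{D_k}X)D_k
    +20(\ip{S_j}X-\tfrac14)_+S_j .
\]
We give a feasible direction \(v\) in each piece, writing \(b=b(j)\).

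On the edge, let \(X=(1-\theta)X'+\theta X''\), with \(X'\) in the first ball,
\(X''\) in the second, and \(\theta<1\). Take \(v=X''-X'\). The penalty
vanishes, \(\psi'\ge0\), and \(\psi'(\ip{D_b}X)=1\). Hence
\(\ip{\nabla f(X)}v\le-1/\nu+\eta\), while \(\|v\|\le6/\nu\).

On the stalk, with center other than \(V_{j-1}\), take \(v=-D_0-S_j\). Then
\(\ip{\nabla f(X)}v\le-1+\eta\) and \(\|v\|\le2\).

On the decoy, let the center be \((1-\theta)A_j+\theta Y\), with \(\theta>0\)
and \(Y\in\Sigma_{j-1}+2S_j+\Xi_b\). Take \(v=A_j-Y\). This is \(-S_j\) plus a
combination of \(D_0,D_b,D_{b+1}\) whose coefficients have absolute sum at most
\(5\). The coefficient of \(S_j\) in the center is at least \(1\). Thus
\(\ip{\nabla f(X)}v\le-15+5+\eta\) and \(\|v\|\le6\).

The excluded cases reduce to these. The ball around \(A_j\) belongs to the
stalk, and the ball around \(V_i\), for \(i<T\), is the first ball of edge
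\(i+1\). Now \eqref{eq:slope} proves the claim.
\end{proof}

The next lemma is the main step. It shows that, whatever metric is chosen, the
decoy of the current stage is closer to the query than every later stage.

\begin{lemma}[One stage per projection]\label{lem:shield}
Let \(j<T\) and \(b=b(j)\). Condition on \(G_i,S_i\) for \(i<j\) and on
\(D_0,\dots,D_{b+1}\). For any fixed metric \(\B\) and matrix \(Q\), we have
\(P_C^\B(Q)=P_{C_j}^\B(Q)\) with probability at least \(1-1/n\).
\end{lemma}

\begin{proof}
Call \(G_i,S_i\) with \(i>j\) and \(D_k\) with \(k>b+1\) the \emph{later}
matrices. Put \(r=r_{j-1}\). Every point of a stage after \(j\) lies in a ball
\begin{equation}\label{eq:later}
    \Sigma_{j-1}+\xi+w+(r-\delta)\mathbb B ,
\end{equation}
where \(\xi\in\Xi_b\), and \(w\) is \(G_j\) plus a combination of later matrices
with coefficients in \([0,2]\). For the same \(\xi\), the decoy of stage \(j\)
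contains
\begin{equation}\label{eq:competitor}
    \Sigma_{j-1}+\xi+s+r\mathbb B,\qquad s:=2S_j .
\end{equation}
If \(Q\in C_j\), both projections equal \(\{Q\}\). Otherwise, it suffices to
show that \eqref{eq:competitor} is strictly closer to \(Q\) than
\eqref{eq:later}, for all \(\xi\) and \(w\).

\emph{Step 1: Concentration.} Let \(U_1,\dots,U_{mn}\) be an orthonormal
eigenbasis of \(\B\), with eigenvalues \(\omega_1\ge\dots\ge\omega_{mn}\). For
an interval \(I\) of indices, let \(\Pi_I\) be the orthogonal projector onto the
span of \(\{U_i:i\in I\}\). Write \(\Pi_i=\Pi_{\{1,\dots,i\}}\). Let
\(\mathcal V\) be the span of \(Q,\Sigma_{j-1},D_0,\dots,D_{b+1}\), and let
\(\mathcal U\) be the span of the later matrices. Both have dimension \(O(T)\).
Put \(\beta=n^{-0.4}\). With probability at least \(1-1/n\):
\begin{enumerate}
\item[(a)] for every \(I\), the orthogonal projections of \(G_j\), \(S_j\), and
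    each later matrix onto \(\Pi_I(\mathcal V+\B\mathcal V)\) have Frobenius
    norm at most \(n^{-0.45}\);
\item[(b)] \(|\ip{U_i}{S_j}|\le\sigma/4\) for every \(i\);
\item[(c)] \(\|\Pi_i(G_j+Y)\|_F^2\ge\sigma^2i/2-\beta^2\) for every \(i\) and
    every \(Y\in\mathcal U\).
\end{enumerate}
Each assertion is a union bound over polynomially many events in \(n\).

For (a), the inner product of any of these matrices with a fixed matrix of
Frobenius norm one is sub-Gaussian with variance parameter at most \(1/n\). The
projections thus have norm \(O(\sqrt{T\log n/n})\).

For (b), apply Hoeffding's inequality to \(p_j\) and the left singular vectors
of \(U_i\). This gives \(\|U_i^\top p_j\|_2=O(\sqrt{\log n/m})\). Applying it
next to \(q_j\) gives \(|\ip{U_i}{S_j}|=O(\log n/\sqrt{mn})\). This is at most
\(\sigma/4\) when \(c_0\) is small.

For (c), condition on \(\mathcal U\). The squared distance from \(\Pi_iG_j\) to
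\(\Pi_i\mathcal U\) is \(\sigma^2\) times a chi-square variable with
\(k\ge i-O(T)\) degrees of freedom. Such a variable is at least
\(k-2\sqrt{kx}\ge k/2-2x\) with probability at least \(1-e^{-x}\)
\cite[Lemma~1]{laurent}. Take \(x\) to be a large multiple of \(\log n\), and
use \(\sigma^2\le1/n\).

\emph{Step 2: Bounds uniform in the multiplier.} For \(\lambda>0\), let
\(N=\lambda\B(\mathrm{Id}+\lambda\B)^{-1}\). Its eigenvalues
\(\lambda\omega_i/(1+\lambda\omega_i)\) are nonincreasing and lie in \((0,1)\).
Hence \(N\) is a nonnegative combination of the \(\Pi_i\) with total weight at
most one. By (b) and (c), \(\|\Pi_iw\|_F^2\ge2\|\Pi_is\|_F^2-\beta^2\) for every
\(i\). Therefore
\begin{equation}\label{eq:quadratic}
    \ip w{Nw}\ge2\ip s{Ns}-\beta^2 .
\end{equation}

Let \(v\in\mathcal V\). On the interval of indices with
\(\lambda\omega_i\ge1\), the coordinates of \(Nv\) are those of \(v\) multiplied
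by a monotone sequence in \([1/2,1]\). On the complementary interval, they are
those of \(\lambda\B v\) multiplied by another such sequence. Decompose each
sequence into its level sets, which are intervals. Each of the two parts of
\(Nv\) becomes a nonnegative combination, with total weight at most one, of
matrices \(\Pi_Iv'\) with \(v'\in\mathcal V+\B\mathcal V\) and
\(\|\Pi_Iv'\|_F\le2\|Nv\|_F\). Each matrix in (a) thus has inner product at most
\(4n^{-0.45}\|Nv\|_F\) with \(Nv\), in absolute value. Since \(w-s\) combines
\(O(T)\) of them with bounded coefficients,
\begin{equation}\label{eq:linear}
    |\ip{Nv}{w-s}|\le\beta\|Nv\|_F .
\end{equation}
Both \eqref{eq:quadratic} and \eqref{eq:linear} hold simultaneously for all
\(\lambda\), \(v\), and \(w\).

\emph{Step 3: Comparison of distances.} Put
\(v=Q-\Sigma_{j-1}-\xi\in\mathcal V\). Since \(Q\notin C_j\), we have
\(\|v-s\|_F>r\). As \(\lambda\) runs from \(0\) to \(\infty\), the operator
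\(N\) runs from \(0\) to \(\mathrm{Id}\). We can therefore choose \(\lambda\)
with \(\|N(v-s)\|_F=r\). Completing the square gives, for all matrices \(x\) and
\(e\),
\[
    \lambda\|x-e\|_\B^2+\|e\|_F^2\ge\ip x{Nx},
    \qquad\text{with equality at } e=Nx .
\]
Let \(d_1\) and \(d_2\) be the \(\B\)-distances from \(Q\) to \eqref{eq:later}
and \eqref{eq:competitor}. Then
\[
    \lambda d_1^2\ge\ip{v-w}{N(v-w)}-(r-\delta)^2,\qquad
    \lambda d_2^2\le\ip{v-s}{N(v-s)}-r^2 .
\]
Subtract, and use \eqref{eq:quadratic} and \eqref{eq:linear}. Since
\(r\ge\delta\), \(\|Nv\|_F\le r+\|Ns\|_F\), and \(\ip s{Ns}\ge\|Ns\|_F^2\), we
obtain
\[
\begin{aligned}
    \lambda(d_1^2-d_2^2)
    &\ge r\delta-2\beta\bigl(r+\|Ns\|_F\bigr)+\|Ns\|_F^2-\beta^2\\
    &\ge r(\delta-2\beta)-2\beta^2 .
\end{aligned}
\]
This is positive because \(r\ge\delta\ge4\beta\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
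Take \(\varepsilon_0=1/10\). On the event of Lemma~\ref{lem:directions}, we have
\(L_0\Delta_0/\varepsilon_0^2=O(J\log n)\), which is at most \(K\) when \(c_0\)
is small.

In the simulated run, answer call \(j\) using \((C_j,f_j)\). The pair submitted
in call \(j\) depends only on the seed and the matrices conditioned on in
Lemma~\ref{lem:shield}. Except with probability \(T/n\le0.1\), the conclusion of
that lemma holds in each of the first \(T-1\) calls. If the event of
Lemma~\ref{lem:directions} also holds, then part~(ii) shows that the true and
simulated runs agree. All returned points then lie in \(C_{T-1}\), and by
part~(iii) none is \(\varepsilon_0\)-stationary.

Conditionally on the event of Lemma~\ref{lem:directions}, an algorithm making
\(T-3\) calls thus succeeds with probability at most \(1/9\). Finally,
\(T-3=\Omega(\sqrt m\,K/\log^2n)\) and \(\log n=O(\log(mK))\).
\end{proof}

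\section{Concluding remarks}\label{sec:conclusion}

For sets given by a projection oracle, the worst-case price of constraints in
the spectral geometry is a factor \(m\) with a fixed projection metric. With an
adaptive metric it is \(\sqrt m\), up to logarithms. The first statement holds
already on smooth manifolds, whatever LMOs or preconditioners are used to form
directions. The price is paid only in projections, since AMPD uses as few
gradients as unconstrained steepest descent, up to a constant.

Some questions remain. First, the adaptive bounds differ by a factor
\(\log^2(mK)\), and the hard set in Theorem~\ref{thm:adaptive} is not a
manifold. We do not know whether the same lower bound holds on smooth manifolds.
Second, both lower bounds use wide matrices and a set that is unknown to the
algorithm. They do not settle the square case, and they do not limit methods
designed for an explicit set such as the Stiefel manifold. Third, it would be
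useful to identify sets on which a stationary point of \eqref{eq:step} costs
about as much as a Frobenius projection. On such sets, the saving in oracle
calls would also be a saving in running time.

\begin{thebibliography}{99}
\bibitem{adil} D.~Adil, B.~Bullins, A.~Jambulapati, and A.~Sidford.
Convex optimization with \(p\)-norm oracles. arXiv:2410.24158, 2024.

\bibitem{alo} Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia.
Spectral sparsification and regret minimization beyond matrix multiplicative
updates. In \emph{STOC}, 2015.

\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro,
and B.~Woodworth. Lower bounds for non-convex stochastic optimization.
\emph{Math. Program.}, 199, 2023.

\bibitem{audibert} J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem{bss} J.~Batson, D.~A. Spielman, and N.~Srivastava.
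Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem{carlson} D.~Carlson, E.~Collins, Y.-P. Hsieh, L.~Carin, and V.~Cevher.
Preconditioned spectral descent for deep learning. In \emph{NeurIPS}, 2015.

\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{christiano} P.~Christiano, J.~A. Kelner, A.~M\k{a}dry, D.~A. Spielman,
and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of
maximum flow in undirected graphs. In \emph{STOC}, 2011.

\bibitem{ene} A.~Ene and A.~Vladu.
Improved convergence for \(\ell_\infty\) and \(\ell_1\) regression via
iteratively reweighted least squares. arXiv:1902.06391, 2019.

\bibitem{garber} D.~Garber.
Complexities of weak proximal oracle methods for composite convex optimization.
arXiv:2609.24423, 2026.

\bibitem{jordan} K.~Jordan et al.
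Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

\bibitem{lan} G.~Lan.
Gradient sliding for composite optimization. \emph{Math. Program.}, 159, 2016.

\bibitem{laurent} B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
\emph{Ann. Statist.}, 28, 2000.

\bibitem{li} Y.~Li, B.~L. Pandey, R.~Sah, A.~Han, C.~Mostajeran, P.~Jawanpuria,
and B.~Mishra. iMuon: Intrinsic spectral optimization on Riemannian matrix
manifolds. arXiv:2605.09238, 2026.

\bibitem{more} J.~J. Mor\'e.
Generalizations of the trust region problem. \emph{Optim. Methods Softw.}, 2,
1993.

\bibitem{olikier} G.~Olikier and I.~Waldspurger.
Projected gradient descent accumulates at Bouligand stationary points.
\emph{SIAM J. Optim.}, 35, 2025.

\bibitem{orvieto} A.~Orvieto and L.~Xiao.
An adaptive stochastic gradient method with non-negative Gauss--Newton
stepsizes. Preprint, 2024.

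\bibitem{pethick} T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu,
A.~Silveti-Falls, and V.~Cevher. Training deep learning models with
norm-constrained LMOs. In \emph{ICML}, 2025.

\bibitem{rockafellar} R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}. Springer, 1998.

\bibitem{solonko} M.~Solonko, A.~Molozhavenko, and M.~Rakhuba.
Muon on the Stiefel manifold admits an exact closed-form update.
arXiv:2608.06218, 2026.

\bibitem{vershynin} R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{woodworth} B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives.
In \emph{NeurIPS}, 2016.

\bibitem{xie} T.~Xie et al.
Controlled LLM training on spectral sphere. arXiv:2601.08393, 2026.

\bibitem{yanglai} K.~Yang and L.~Lai.
Manifold constrained steepest descent for smooth and closed-set optimization.
arXiv:2601.21487, 2026.
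\end{thebibliography}
\end{document}
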